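# ON THE NUMBER OF ITERATIONS OF THE *B*-ALGORITHM UNDER THE BEST NUMBERING OF THE VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many iterations Finkelshtein's *B*-algorithm needs on the worst system of $m$ inequalities in $n$ Boolean variables, if the variables are numbered in the best way. For coefficients $0,\pm1$ and real right-hand sides the exact order is $2^n(n^{-1/2}+n^{-1}\log m)$, for all $2\le m\le 2^n$. For integer coefficients of modulus at most $\Delta$ this holds up to a factor $O(\Delta^3\log^2n)$. For real coefficients we prove the upper bound $O\big(2^n(n^{-1/2}+(n^{-1}\log m)^{3/4})\big)$, which has the exact order when $m\le\exp(n^{1/3})$.

Lexicographic cutting-plane methods go back to Gomory ⁽¹⁾. Finkelshtein ⁽²⁾ gave one for Boolean variables, the *B*-algorithm. He bounded its number of iterations by $2^n$ and noted that the problem it solves depends on the numbering of the variables. Later estimates for such methods are expressed through the structure of the individual relaxation ⁽³,⁴⁾. For branch and bound, Jeroslow ⁽⁵⁾ showed that a single equation can be exponentially hard; worst-case bounds for knapsack problems are given in ⁽⁶⁾.

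The present note studies how much a good numbering is guaranteed to save when only the number of constraints is known. The question reduces to a geometric one: how many edges of the cube can a polyhedron with $m$ facets meet if it contains no vertex?

A hyperplane avoiding the vertices meets a fraction $O(n^{-1/2})$ of the edges ⁽⁷⁾. Kane ⁽⁸⁾ proved that the fraction of edges with exactly one end in a polyhedron is $O(\sqrt{\log m/n})$, and that this order is attained; see also ⁽⁹⁾. We show that the fraction met by a polyhedron without Boolean points is smaller. For coefficients $0,\pm1$ the number of constraints begins to affect its largest order only when $\log m$ passes $\sqrt n$.

Consider the problem

$$(x_1,\dots,x_n)\to\operatorname{lexmax};\qquad a_i\cdot x\le b_i\quad(i=1,\dots,m);\qquad x\in\{0,1\}^n, \tag{1}$$

where $n,m\ge2$. Let $P\subset[0,1]^n$ be its linear relaxation.

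*An iteration of the B-algorithm.* Find the lexicographic maximum over $P$ subject to the stored cuts. Stop if there is none or if it is Boolean. Otherwise let $r$ be the index of its first fractional coordinate, and let $p=(p_1,\dots,p_{r-1})$ be the preceding coordinates. Add the cut with *prefix* $p$:

$$x_r\le\sum_{j<r}|x_j-p_j|. \tag{2}$$

Old cuts with basic slack variables are discarded. We use only the fact that discarding them does not change the current maximum.

For each system take the least number of iterations over all numberings. Let $I(n,m)$ be the maximum of this number over all systems (1). Let $I_\Delta(n,m)$ be the maximum over systems with integer coefficients $|a_{ij}|\le\Delta$ and arbitrary real $b_i$. The symbols $\lesssim$, $\asymp$, $O$ and the letters $c,C$ refer to positive absolute constants.

**Theorem 1.** *For $2\le m\le2^n$,*
$$I_1(n,m)\asymp 2^n\Big(\frac1{\sqrt n}+\frac{\log m}{n}\Big).$$

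**Theorem 2.** *For every integer $\Delta\ge1$,*
$$I_\Delta(n,m)\lesssim \Delta^3(\log n)^2\,2^n\Big(\frac1{\sqrt n}+\frac{\log m}{n}\Big).$$

**Theorem 3.** *For arbitrary real coefficients,*
$$I(n,m)\lesssim 2^n\Big(\frac1{\sqrt n}+\Big(\frac{\log m}{n}\Big)^{3/4}\Big).$$
*In particular, $I(n,m)\asymp2^n/\sqrt n$ for $2\le m\le\exp(n^{1/3})$.*

All three upper bounds are proved for the mean over a uniformly random numbering. Some choice of numbering is necessary: by Lemma 1 below, the equation $x_n=1/2$ requires more than $2^{n-1}$ iterations. We do not know whether the exponent $3/4$ in Theorem 3 can be replaced by $1$.

*Iterations and faces.* A prefix defines a face of the cube. The first part of the next lemma is a form of the counting principle used in ⁽³⁾.

**Lemma 1.** *No prefix is used twice. If (1) is infeasible, every prefix of length $n-1$ whose edge meets $P$ is used.*

*Proof.* The successive maxima decrease lexicographically. After the cut (2), the next maximum either begins with something smaller than $p$ or begins with $(p,0)$. So $p$ cannot recur.

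Let $z\in P$ lie on the edge with prefix $p$ of length $n-1$. A cut with prefix $p'\ne p$ removes $z$ only if $p$ begins with $(p',1)$. That cut cannot be generated while $z$ is feasible, since $z$ would exceed the current maximum. Hence $z$ survives until $p$ is used. ∎

*The lower bound in Theorem 1.* By Lemma 1 it suffices to give infeasible systems that meet many edges in every direction. Jeroslow's equation $\sum x_j=\lfloor (n-1)/2\rfloor+1/2$ meets $\gtrsim2^n/\sqrt n$ edges in each direction.

It remains to treat large $n$ with $\log m\ge\sqrt n$. Put $d=\lceil\log_2n\rceil$ and $k=\lfloor\frac12\log_2m\rfloor$. Choose a set $D$ of $d$ variables and arrange the others in a cycle. To each $\xi\in\{0,1\}^D$ assign a cyclic interval $J_\xi$ of $k$ variables, using every interval at least once. For every $\xi$ and every Boolean extension $v$ of $\xi$ to $D\cup J_\xi$, impose
$$\sum_{j\in D\cup J_\xi}|x_j-v_j|\ge\tfrac12 .$$
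These are copies of the cropped cube of ⁽¹⁰⁾. There are $2^{d+k}\le m$ inequalities and no Boolean solution.

The midpoint of an edge in direction $j$ is feasible if $j\in D$, or if $j\in J_\xi$ for the value $\xi$ taken on that edge. So in every direction a fraction at least $k/(2n)$ of the edges is met. ∎

*Conventions.* From now on the cube is $[-1,1]^n$. The *rows* are the functions $\ell_i(z)=a_i\cdot z-b_i$, and
$$g=\max_i\ell_i,\qquad P=\{z\in[-1,1]^n:g(z)\le0\},\qquad K=\ln(mn).$$
A coordinate $k$ with $z_k=\pm1$ is *low* for a vector $v$ at $z$ if $v_kz_k<0$. Thus flipping it increases $v\cdot z$. Norms are Euclidean.

Given a list of $e^{O(K)}$ vectors, Hoeffding's inequality shows that all but a fraction $n^{-2}$ of the vertices satisfy
$$|v\cdot x|\lesssim\sqrt K\,\|v\|\quad\text{for every listed }v. \tag{3}$$
Such vertices, and the edges containing them, are called *typical*. Each list used below contains a bounded number of vectors for each row, or for each pair of rows and direction.

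A system is *generic* if its data are algebraically independent. A slight increase of the $b_i$, followed by a much smaller perturbation, makes a system generic without changing which faces meet $P$.

For a generic system, minimize $g$ over a face $F$ by linear programming. A basic optimum lies in the relative interior of some $r$-face $Q$, and exactly $r+1$ rows attain the maximum there. The optimality conditions give a convex combination of these rows whose coefficient vector $a(Q)$ vanishes in the free directions of $Q$. By genericity the combination is unique, its weights are positive, and $a(Q)$ has no other zeros. Hence the minimizer is unique. We call $Q$ the *core* of $F$, and call a face *critical* if it is its own core.

A face containing a critical face $Q$ has core $Q$ exactly when all its additional free directions are low for $a(Q)$. So if $Q$ has $d$ low coordinates, it is the core of $\binom d{s-r}$ faces of dimension $s$.

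Put $\theta=(|2d-n|+2s)/n$. If $\theta\le1/4$ and $s\theta\lesssim1$, then $\binom d{s-r}\asymp2^{r-s}\binom{n-r}{s-r}$. In that case

$$\text{the fraction of $s$-faces with core }Q\ \asymp\ \binom sr\Big/(\text{number of $r$-faces}). \tag{4}$$

**Lemma 2.** *Let $p_T$ be the fraction of $T$-faces that meet $P$. If $P$ contains no vertex, then $p_T\lesssim Tp_1+T^3K/n$.*

*Proof.* We may assume that the system is generic and that $T^3K\le cn$ with $c$ small. Put $H=\lfloor\sqrt{n/(TK)}\rfloor\ge T$. Call a critical face of dimension $r\le T$ *regular* if $|2d-n|\le C\sqrt{nTK}$.

For fixed free directions there are at most $m^{r+1}$ possible vectors $a(Q)$. For large $C$, Hoeffding's inequality shows that the irregular critical faces form a fraction at most $3^{-T}/n$ of the $r$-faces. A $T$-face has $3^T$ faces, so at most a fraction $1/n$ of the $T$-faces have irregular cores.

Let $c_r$ be the fraction of $r$-faces that are critical and regular. Formula (4) with $s=H$ gives $\sum_{r\le T}\binom Hrc_r\lesssim1$. The core of a face meeting $P$ also meets $P$, and so is not a vertex. Formula (4) with $s=T$ now gives
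$$p_T\lesssim\frac1n+Tp_1+\sum_{r\ge2}\binom Trc_r\lesssim\frac1n+Tp_1+\frac{T^2}{H^2}.\qquad∎$$

*Reduction of the upper bounds to edges.* For an infeasible system and a random numbering, Lemmas 1 and 2 bound the mean number of cuts by
$$\sum_{T=1}^n2^{n-T}p_T\lesssim2^n(p_1+K/n). \tag{5}$$

For a feasible system let $x^*$ be the solution, written in $0,1$ coordinates. At most $n$ of the prefixes used are initial parts of $x^*$. Each of the others begins with $(x_1^*,\dots,x^*_{r-1},1)$ for some $r$ with $x_r^*=0$. The corresponding face contains no solution. That face and the condition $x_r^*=0$ depend only on the first $r$ places of the numbering. So (5) applies to it conditionally, in dimension $n-r$, and the resulting bounds sum geometrically over $r$.

It therefore suffices to prove, for $P$ without Boolean points, that $p_1$ obeys the bounds of Theorems 1–3 divided by $2^n$.

*Bounded coefficients.* Let $z\in P$ be interior to an edge of direction $j$. Suppose that two inequalities valid for $P$ are tight at $z$, with coefficient vectors $\alpha,w$ such that $\alpha_j\ne0=w_j$. Put
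$$J=\operatorname{supp}w,\qquad h=|J|,\qquad \sigma=\operatorname{sign}\alpha,\qquad s=\operatorname{sign}w.$$
We allow $w=0$. For a fixed constant $C$, call $z$ *special* if these inequalities can be chosen so that

$$\Big|\sum_{k\in J}s_kz_k\Big|,\quad \sum_{k\in J}\sigma_kz_k,\quad \sum_{k\notin J\cup\{j\}}\sigma_kz_k\ \le\ C\sqrt{hK}. \tag{6}$$

**Lemma 3.** *A polytope in the cube has $\lesssim2^n(\sqrt n+K)$ special points.*

*Proof.* We use the disjointness of the sets of points having a given nearest point, as Nazarov ⁽¹¹⁾ did for Gaussian measure. Here nearness will be lexicographic.

Choose a uniform vertex $x$ and independent uniform numbers $\tau_k\in[0,1]$. The *foot* of $x$ is the unique point $z'\in P$ that minimizes $(|z'_k-x_k|)$ lexicographically, the coordinates being taken in order of decreasing $\tau_k$. We show that each special point $z$ is the foot with probability $\gtrsim2^{-n}/(\sqrt n+K)$. Put $M=2\sqrt n+\sqrt{hK}$.

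*First event.* Let $\tau_j=\varepsilon\le1/M$ and $x_j=\sigma_j$. Require that every $k\ne j$ with $\tau_k<\varepsilon$ and $\alpha_k\neq0$ be low for $\alpha$ at $z$. Require $x_k=z_k$ for all other $k\ne j$.

The foot then agrees with $z$ where $\tau_k>\varepsilon$. The inequality $\alpha\cdot(z'-z)\le0$ prevents $z_j'$ from being nearer to $x_j$ than $z_j$ is. When $z_j'=z_j$, it also fixes the coordinates required to be low. The remaining coordinates of $z$ agree with $x$, so the foot is $z$. By (6) and the inequality $\ln(1-t)\ge-t-t^2$ for $|t|\le1/2$, this event has probability
$$2^{-n}\int_0^{1/M}\prod_{k\ne j}(1-\varepsilon\sigma_kz_k)\,d\varepsilon\ \gtrsim\ 2^{-n}/M .$$

*Second event.* Fix $k_0\in J$ that is low for $w$. Let
$$\tau_j=\varepsilon'<\tau_{k_0}=\varepsilon\le1/M,\qquad x_j=\sigma_j,\qquad x_{k_0}=-z_{k_0}.$$
For $k\in J\setminus\{k_0\}$ require that $k$ be low for $w$ if $\tau_k<\varepsilon$, and that $x_k=z_k$ otherwise. Outside $J\cup\{j\}$ impose the conditions of the first event with $\varepsilon'$.

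The foot again agrees with $z$ where $\tau_k>\varepsilon$. Then $w\cdot(z'-z)\le0$ forces agreement on all of $J$, and the preceding argument shows that the foot is $z$. The probability is
$$2^{-n}\iint_{0<\varepsilon'<\varepsilon\le1/M}\ \prod_{k\in J\setminus\{k_0\}}(1-\varepsilon s_kz_k)\prod_{k\notin J\cup\{j\}}(1-\varepsilon'\sigma_kz_k)\,d\varepsilon'\,d\varepsilon\ \gtrsim\ 2^{-n}/M^2 .$$
Different $k_0$ give disjoint events, since $k_0$ is the first coordinate, in our order, at which $x$ and $z$ differ.

Let $C'$ be large. If $h\le C'(\sqrt n+K)$, then $M\lesssim\sqrt n+K$ and the first event suffices. Otherwise (6) gives at least $h/3$ choices of $k_0$, and $M^2/h\lesssim n/h+K\lesssim\sqrt n+K$. ∎

Call an edge *pierced* if it meets $P$ but neither of its ends belongs to $P$.

*Proof of Theorem 1.* We show that the fraction of pierced edges is $\lesssim(\sqrt n+K)/n$. On the vertices, the values of $a_i\cdot x$ all have one parity. Replace $b_i$ by an integer of the other parity that defines the same set of vertices, and call the new polytope $P'$.

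No row is violated at both ends of a pierced edge, so its midpoint $z$ lies in $P'$. Take rows violated at the two ends, with coefficient vectors $\alpha,\alpha'$. Both are now tight at $z$, and $w=\alpha+\alpha'$ has $w_j=0$.

Outside $J$ we have $\alpha'=-\alpha$. After exchanging the two rows if necessary, the last sum in (6) is therefore nonpositive. For a typical edge the other two conditions follow from (3). Apply Lemma 3 to $P'$. ∎

*Proof of Theorem 2.* Fix a typical pierced edge $e$ of direction $j$, and replace each $b_i$ by $\lfloor b_i\rfloor$. Let $g_t$ be the maximum of the rows that have at least $t$ nonzero coefficients. A maximizing row at either end of $e$ is violated there and satisfied at the other end. Hence $\gamma=\min_e g_1$ is smaller than both end values, and $|\gamma|\le2\Delta$.

Suppose in general that $\gamma=\min_eg_t$ is smaller than both end values of $g_t$. There are three cases.

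a) The minimum is attained at one point. Two active rows $\alpha,\alpha'$ have slopes of opposite signs there. With $w=|\alpha_j'|\alpha+|\alpha_j|\alpha'$, the point is special for $\{g_t\le\gamma\}$, as in the preceding proof.

b) The minimum is attained on a segment, along which a row $w$ with $w_j=0$ and $h\ge t$ nonzero coefficients is active. Moreover, at one end of the segment there is an active row $\alpha$ with $\alpha_j\ne0$ and fewer than $2h$ nonzero coefficients. By (3), that end is special for $\{g_t\le\gamma\}$.

c) The minimum is attained on a segment, but b) fails. Then the sloping rows at both of its ends enter $g_{2t}$. So $\min_eg_{2t}$ lies in $[\gamma-2\Delta,\gamma]$ and is smaller than both end values of $g_{2t}$. We replace $t$ by $2t$ and repeat.

The process ends with $t\le n$. The final $\gamma$ has modulus $O(\Delta\log n)$ and is rational with denominator at most $2\Delta$. Thus only $O(\Delta^3\log^2n)$ polytopes $\{g_t\le\gamma\}$ occur, and Lemma 3 applies to each. ∎

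*Arbitrary coefficients.* The number of levels $\gamma$ is now uncontrolled, so we work with rows that are only nearly tight. Let $\varphi(t)=\max(-1,\min(1,t))$, applied to vectors coordinatewise. Note that $|\varphi(s)+\varphi(t)|\le2|\varphi(s+t)|$.

The next lemma is a variant of the Littlewood–Offord theorem for polytopes ⁽⁹⁾. We prove it by Kane's method ⁽⁸⁾.

**Lemma 4.** *Let $K\ge1$, and let $f$ be the maximum of $e^{O(K)}$ affine functions whose coefficient vectors satisfy $\|\varphi(v)\|^2\ge h>0$. Then the set $U$ of vertices with $-12\le f\le0$ has relative size $\lesssim\sqrt{K/h}$.*

*Proof.* Scaling the functions down can only enlarge $U$, so assume $\|\varphi(v)\|^2=h$. Let $v(x)$ belong to a maximizing function at $x$. Let $\psi$ increase linearly from $0$ to $1$ on $[-12,2]$ and be constant on either side. Put $V(x)=\psi(f(x))\varphi(v(x))$.

On an edge $x^-x^+$ of direction $k$, convexity gives
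$$v_k(x^-)\le\tfrac12\big(f(x^+)-f(x^-)\big)\le v_k(x^+).$$
If $f(x^+)\ge f(x^-)$, it follows that
$$V_k(x^+)-V_k(x^-)\ge\big(\psi(f(x^+))-\psi(f(x^-))\big)\varphi(v_k(x^+))\ge0,$$
and the other case is symmetric. If an end $x$ lies in $U$ and $k$ is low for $v(x)$, this increment is at least $\varphi(v_k(x))^2/7$. Averaging over $x$ gives
$$\mathbb E\,x\cdot V(x)\ge\frac1{28}\,\mathbb E\Big[1_U(x)\Big(h-\sum_kx_k\varphi(v_k(x))\,|\varphi(v_k(x))|\Big)\Big].$$
Both $x\cdot V(x)$ and the last sum are bounded by the largest modulus of $e^{O(K)}$ linear forms of norm at most $\sqrt h$. The mean of that maximum is $O(\sqrt{hK})$. ∎

**Lemma 5.** *Let $n^{-1/6}\le\delta\le1$, $K=\delta^4n$, $M=\delta^3n$ and $\rho\ge0$. On a cube of dimension $N\le n$, consider $e^{O(K)}$ affine functions $A$, each with a coefficient vector $\alpha$ and a number $W\gtrsim\delta^{-2}$. For each function put*
$$\kappa=W/M,\qquad y=\varphi\big(\alpha/(1+\kappa)\big),\qquad v=\alpha-\kappa y,$$
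*and suppose that*
$$\rho-O(MW)\le\|y\|^2\le\rho+O(\delta n),\qquad q:=\sum_k|y_k|\min(W,|v_k|)\gtrsim\delta^2nW. \tag{7}$$
*Then at most a fraction $O(\delta)$ of the vertices $u$ have both of the following properties: all the functions satisfy $A(u)\le0$; and some function satisfies $A(u)\ge-O(W)$ and $y\cdot u\le O(M)$.*

*Proof.* We may assume that $\delta$ is small and consider only typical vertices. Note that $y=\varphi(v)$ and $M^2\ge n$. The function $f_A(u)=A(u)-\kappa\,y\cdot u$ has coefficient vector $v$. Divide the vertices in question into classes $U_\lambda$ according to the integer
$$\lambda=\Big\lfloor\max_A f_A(u)/W_A\Big\rfloor\ge-O(1).$$
It suffices to show that $2^{-N}|U_\lambda|\lesssim\delta e^{-\lambda/2}$.

Put $f=\max_A(f_A-\lambda W_A)$, and attach to each $u\in U_\lambda$ a function attaining this maximum. That function has $f_A(u)\ge\lambda W$, and hence $y\cdot u\le-\lambda M$.

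Choose a uniform vertex $x$ and independent uniform numbers $\tau_k,c_k\in[0,1]$. For $u\in U_\lambda$ and $\varepsilon\in[1/(2M),1/M]$, let $E(u,\varepsilon)$ be the following event: every $k$ with $\tau_k\le\varepsilon$ and $c_k<|v_k|$ is low for $v$ at $u$, and $x_k=u_k$ for all other $k$. Its probability is
$$2^{-N}\prod_k(1-\varepsilon y_ku_k)\ \ge\ 2^{-N}e^{-\varepsilon y\cdot u-\varepsilon^2n}\ \gtrsim\ 2^{-N}e^{\lambda/2}. \tag{8}$$

We have $f(z)\ge f(u)+v\cdot(z-u)$. On $E(u,\varepsilon)$, therefore, $u$ is almost surely the unique minimizer of $f(z)+\sum c_k|z_k-x_k|$ over the face through $x$ with free directions $\{k:\tau_k\le\varepsilon\}$. So for fixed $\varepsilon$ these events are disjoint. We now shrink them so that they are also disjoint for well separated $\varepsilon$.

Condition on $E(u,\varepsilon)$, and call $k$ *moved* if $x_k\ne u_k$. The coordinates remain independent. Only low coordinates can be moved. For such a coordinate the moved outcomes have density $1/(1+\varepsilon|y_k|)$ on the rectangle $\tau_k\le\varepsilon$, $c_k<|y_k|$. Put $\eta=C_2/(\delta^2n)$ and
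$$R(t)=\sum_{k\text{ moved},\ \tau_k\le t}2c_k,\qquad Z=\sum_{k\text{ moved},\ \tau_k>\varepsilon-\eta}\min(W,|v_k|).$$

By (3), for $t\le\varepsilon$ the mean of $R(t)$ is $t\|y\|^2/2+O(\delta^{-1})$. Its variance is at most $4\delta^{-3}$. By (7) and Chebyshev's inequality, with probability at least $0.9$,
$$R(\varepsilon)\le\varepsilon\rho/2+C_1\delta^{-2},\qquad R(\varepsilon-\eta)\ge(\varepsilon-\eta)\rho/2-C_1W, \tag{9}$$
where $C_1$ does not depend on $C_2$.

By (3), the low coordinates contribute at least $q/2-O(\sqrt{KWq})\ge q/3$ to $q$. Hence $\mathbb EZ\ge\eta q/6\gtrsim C_2W$, while $\operatorname{Var}Z\le W\,\mathbb EZ$. For large $C_2$, with probability at least $0.9$,
$$2Z\ge(C_1+1)W+C_1\delta^{-2}. \tag{10}$$
Add (9) and (10) to the definition of $E(u,\varepsilon)$. This changes (8) only by a constant factor.

Suppose that $E(u,\varepsilon)$ and $E(u',\varepsilon')$ both occur, with $\varepsilon\le\varepsilon'-\eta$. Primes will refer to the second event. If $\tau_k\le\varepsilon$, then $u_k'$ minimizes $v_k'z+c_k|z-x_k|$ on $[-1,1]$, so
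$$v_k'(u_k-u_k')\ge c_k|u_k'-x_k|-c_k|u_k-x_k|.$$
If $\tau_k>\varepsilon$, then $u_k=x_k$. In this case $v'_k(u_k-u_k')$ equals $2|v_k'|\ge2c_k$ when $k$ is moved for $u'$, and is zero otherwise. Summing over $k$ and using (9) and (10),
$$v'\cdot(u-u')\ge R'(\varepsilon'-\eta)-R(\varepsilon)+2Z'\ge W'.$$
But the left side equals $f_{A'}(u)-f_{A'}(u')<(\lambda+1)W'-\lambda W'$, a contradiction.

The interval $[1/(2M),1/M]$ contains $\gtrsim1/\delta$ values of $\varepsilon$ spaced $\eta$ apart. Summing (8) over these values and over $u\in U_\lambda$ completes the proof. ∎

**Lemma 6.** *Suppose that $g>0$ at every vertex and that each row has at least $n/20$ coefficients of modulus at least $1$. Then the set $U$ of vertices with $g<2$ satisfies*
$$2^{-n}|U|\lesssim n^{-1/2}+\big(\ln(mn)/n\big)^{3/4}.$$

*Proof.* In this proof put $K=\max(\ln(mn),n^{1/3})$ and $\delta=(K/n)^{1/4}$. We must prove the bound $O(\delta^3)$, and may assume that $\delta$ is small.

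*Step 1: many critical edges.* At a typical $u\in U$, a violated row has at least $n/50$ low coordinates with coefficients of modulus at least $1$. Flipping any one of them leads out of $U$.

Replace $\ell_i$ by $(\ell_i-2)/\omega_i$, where $\omega_i\ge1$ is the $\lceil n/200\rceil$-th largest modulus of its coefficients. Keep the notation $g$. After a small generic perturbation we have:

- $U$ is the set of vertices with $g<0$, and $g>-2$ on $U$;
- each row has at least $n/200$ coefficients of modulus at least $1$, and at most $n/200$ of modulus at least $2$.

Consider pairs $(u,k)$, where $u\in U$ and $k$ is a direction. Let $L$ count the pairs with $k$ low for the maximizing row at $u$, and let $H$ count the others. Let $X_L$ and $X_H$ count the pairs of each kind whose edge leaves $U$. Let $V$ count the pairs whose edge is critical.

For a pair that is neither low nor critical, $g$ decreases along the whole edge. Its other end then gives a low pair whose edge stays in $U$. Hence $H-V\le L-X_L$ and $X_H\le V$. By (3), $|H-L|\lesssim\delta^2n|U|+2^n/n$. Therefore
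$$V\ge\tfrac12(X_L+X_H+H-L)\ge n|U|/120-O(2^n/n).$$

Discard the pairs for which the maximizing row has $|a_{ik}|\ge2$, and discard atypical edges. The remaining critical edges are called *selected*. If they form a fraction $\beta$ of all edges, then $2^{-n}|U|\lesssim\beta+n^{-2}$. On each of them $-6<\min g<0$, and one of the two active rows has slope of modulus less than $2$.

*Step 2: a pair of functions for each edge.* Take a selected edge of direction $j$. Order its active rows so that $|a_{ij}|\le|a_{i'j}|$, and put
$$A=s\,\ell_i,\qquad A'=s\,|a_{ij}/a_{i'j}|\,\ell_{i'}.$$
Let $\alpha,\alpha'$ be their coefficient vectors. Choose $s\in(0,1]$ so that $\|\varphi(\alpha)\|^2=\rho:=n/200$.

Both functions lie in $(-6,0)$ at the minimizer, and $|\alpha_j|<2$. The vector $w=\alpha+\alpha'$ is a positive multiple of the vector $a(Q)$ of the edge. At most $m^2n$ such pairs occur.

Put $T=\lceil\delta^{-2}\rceil$ and $h=n/(100T)$. Call the pair *wide* if $\|\varphi(w)\|^2>h$, and *narrow* otherwise. For a narrow pair define $W$ by
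$$\sum_k\min(1,|\alpha_k|/W)=n/(10T).$$
The left side is at least $\rho$ when $W=1$. It follows that $W>1$, and then that $W\ge T/20$.

*Mark* a $T$-face with free set $S$ if its core is a selected edge and, in case the pair is narrow,
$$\sum_{k\in S\setminus\{j\}}|\alpha_k|<W,\qquad |w_k|<1\ \ (k\in S). \tag{11}$$
Among the faces with a given core, $S\setminus\{j\}$ is a uniform $(T-1)$-subset of at least $n/3$ low coordinates. By Markov's inequality, applied to $\sum\min(1,|\alpha_k|/W)$, the first condition fails with probability at most $0.3$. The second fails with probability at most $3Th/n=0.03$. So by (4) a fraction $\gtrsim T\beta$ of the $T$-faces is marked.

It remains to show, for each fixed $S$, that the marked fraction is $O(\delta)$.

*Step 3: counting the marked faces.* Identify the faces with the vertices of the cube on the coordinates outside $S$. A bar will denote the minimum of an affine function over the face. This is again an affine function, with the same coefficients outside $S$. A marked face contains a point with $g<0$, so all the functions $\bar A$, $\bar A'$, $\overline{A+A'}$ are nonpositive there.

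If the pair of the face is wide, then $\overline{A+A'}\ge-12$, since this minimum is attained on the core. For every wide pair, the part of $\|\varphi(w)\|^2$ outside $S$ is at least $h-T\ge h/2$. Lemma 4 bounds the fraction of these faces by $O(\sqrt{K/h})=O(\delta)$.

For narrow pairs we apply Lemma 5 to all the functions $\bar A,\bar A'$, giving both members of a pair the same $W$. By (11), the two functions belonging to a marked face are at least $-O(W)$ there. Their vectors $y,y'$ satisfy $\|y+y'\|\le2\sqrt h$. At a typical vertex $u$, one of $y\cdot u$ and $y'\cdot u$ is therefore at most $O(\sqrt{hK})=O(M)$.

We check (7) for either member. Since $\|\varphi(\alpha)+\varphi(\alpha')\|\le2\sqrt h$,
$$\rho-O(\delta n)-T-2\kappa n\le\|y\|^2\le\rho+O(\delta n).$$
Here $T\le\delta n\lesssim MW$ and $\kappa n\le MW$, which gives the first part of (7).

If $W\le100T$, this yields $q\ge\|y\|^2\ge\rho/2\gtrsim nW/T$. Suppose that $W>100T$. For $k\notin S$ with $|w_k|<1$, the $k$-th term of $q$ is at least $\min(W,|\alpha_k|)-\kappa-2$. Since $T^2/n$ and $T/M$ are small,
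$$q\ge\frac{nW}{10T}-(h+T)W-n(\kappa+2)\ge\frac{nW}{20T}.$$
Thus Lemma 5 applies. We obtain $T\beta\lesssim\delta$, that is, $\beta\lesssim\delta^3$. ∎

*Proof of Theorem 3.* Let the system be generic and without Boolean solutions, and again let $K=\ln(mn)$. Let $\mu(t)$ be the fraction of vertices incident to at least $t$ edges that meet $P$.

Scale each row so that the $t$-th largest modulus of its coefficients is $1$. A vertex counted by $\mu(t)$ then has $g<2$. Indeed, for each row one of those $t$ edges has a coefficient of modulus at most $1$.

We merge variables as in Peres's argument ⁽¹²⁾. Substitute $x_k=\xi_k\zeta_{r(k)}$, where the signs $\xi_k$ and the indices $r(k)\in\{1,\dots,t\}$ are independent and uniform. If $\zeta\in\{\pm1\}^t$ is uniform, so is $x$.

The $t$ largest coefficients of a row occupy at least $t/4$ indices, except with probability $2^t4^{-t}$. Each occupied index receives a coefficient of modulus at least $1$ with probability at least $1/2$, independently of the others. So the new system satisfies the hypotheses of Lemma 6 in dimension $t$, except with probability $O(me^{-ct})$. Hence
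$$\mu(t)\lesssim t^{-1/2}+(K/t)^{3/4};$$
for $t\le CK$ this bound is trivial. Summing over powers of two gives
$$p_1\le\frac1n\sum_{t=2^r\le n}2t\,\mu(t)\lesssim n^{-1/2}+(K/n)^{3/4}.$$
The upper bound follows from the reduction (5). The lower bound is contained in Theorem 1. ∎

**Remark 1.** The canonical problems $E_t$ of ⁽²⁾ include the objective function as a constraint. Theorems 1 and 2 remain true if one row with arbitrary coefficients is added. In an infeasible system, every edge met is either pierced for the other rows or has exactly one end violating the added row. Edges of the second kind form a fraction $O(n^{-1/2})$ by ⁽⁷⁾.

**Remark 2.** If there are also $n_2$ nonnegative continuous variables, the arguments apply to the projection of the relaxation onto the Boolean coordinates. Each extreme ray of the projection cone combines at most $n_2+1$ inequalities. Theorem 3 therefore holds with $\log m$ replaced by $(n_2+1)\log(m+n_2+1)$.

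## CITED LITERATURE

1. R. E. Gomory, *Bull. Amer. Math. Soc.*, **64**, 275 (1958).
2. Yu. Yu. Finkelshtein, On an algorithm for solving integer linear programming problems with Boolean variables, *Dokl. Akad. Nauk SSSR* (1965).
3. A. A. Kolokolov, L. A. Zaozerskaya, *Russian Mathematics*, **58**, No. 1, 35 (2014).
4. M. Conforti, M. De Santis, M. Di Summa, F. Rinaldi, Scanning integer points with lex-inequalities, arXiv:1811.02345.
5. R. G. Jeroslow, *Math. Programming*, **6**, 105 (1974).
6. R. M. Kolpakov, M. A. Posypkin, *Discrete Math. Appl.*, **20**, No. 1, 95 (2010).
7. P. E. O'Neil, *Discrete Math.*, **1**, 193 (1971).
8. D. M. Kane, The average sensitivity of an intersection of half spaces, arXiv:1309.2987.
9. R. O'Donnell, R. A. Servedio, L.-Y. Tan, Fooling polytopes, arXiv:1808.04035.
10. V. Chvátal, W. Cook, M. Hartmann, *Linear Algebra Appl.*, **114/115**, 455 (1989).
11. F. Nazarov, in: *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., **1807**, 169 (2003).
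12. Y. Peres, Noise stability of weighted majority, arXiv:math/0412377.
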